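# On the risk of high-dimensional ridge-regularized robust regression estimators with elliptical predictors: a short proof by monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the estimator

$$\widehat\beta=\operatorname{argmin}_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\rho_i(Y_i-X_i^\top\beta)+\frac\tau2\|\beta\|^2,\qquad Y_i=X_i^\top\beta_0+\epsilon_i,$$

when $p$ and $n$ grow proportionally, the predictors are elliptical-like and the errors may have no moments. El Karoui proved that $\|\widehat\beta-\beta_0\|$ has a deterministic limit, described by two scalar equations. We give a short proof of this theorem under weaker assumptions. From a solution of the two equations we build a random vector, and we compare it with the estimator through the monotonicity of the optimality conditions. After one integration by parts, the Cauchy–Schwarz inequality shows that the two are close. The argument applies directly to non-Gaussian designs.

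**Keywords** Robust regression · Proportional asymptotics · Elliptical predictors · Proximal mapping · Monotone operators · Integration by parts

**Mathematics Subject Classification** Primary 60F99; Secondary 62E20

## 1 Introduction

Regression M-estimators replace the squared loss by a function that is less sensitive to outliers. The study of their behavior with many predictors goes back to Huber [15]. When $p/n$ has a positive limit they are generally inconsistent, and El Karoui, Bean, Bickel, Lim and Yu [10] found, partly heuristically, that their error is governed by two nonlinear equations. Rigorous results followed in [7,8]. Our subject is the main theorem of El Karoui [9], which concerns

$$\widehat\beta=\operatorname{argmin}_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\rho_i(Y_i-X_i^\top\beta)+\frac\tau2\|\beta\|^2,\qquad Y_i=X_i^\top\beta_0+\epsilon_i. \tag{1}$$

There $X_i=\lambda_i\mathcal X_i$, with $\lambda_i$ a random scalar and $\mathcal X_i$ a vector of independent entries. The losses and error laws may vary with $i$, and the errors may be Cauchy. The proof, which takes up most of an eighty-page paper, rests on accurate expansions of $\widehat\beta$ after the removal of an observation and after the removal of a predictor.

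Several other routes lead to results of this kind. For Gaussian designs, Donoho and Montanari [7] use the state evolution of approximate message passing, and Thrampoulidis, Abbasi and Hassibi [19] use a convex form of Gordon's min-max inequality [13]. Han and Shen [14] reach designs with independent standardized entries by combining the min-max analysis with a universality theorem. Recently, Zhang, Louart, Tiomoko and Liao [21] treated dependent coordinates and general penalties by a Hamilton–Jacobi interpolation. They require a Poincaré inequality for the data, which rules out Cauchy errors.

Closest to ours in technique is the work of Bellec [1,2] and of Bellec and Shen [3] on Gaussian designs. They differentiate the estimator with respect to the design and integrate by parts. In [2] this is combined with leave-one-out stability. The outcome is a set of approximate identities between residuals, leave-one-out predictions, the risk and certain random traces.

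The present paper rests on the observation that these traces need not be evaluated in order to find the limiting risk. In a suitable comparison they multiply quantities of known sign, so it is enough that they are non-negative and bounded. This gives a complete proof in a few pages, with no separate Gaussian case.

Several ingredients are borrowed. The approximate normality of leave-one-out predictions is central to [8,9,10] and to the cavity method [18]. Splitting optimality conditions into a monotone part and a skew-symmetric part is standard in optimization [4]. Comparison with a surrogate through strong convexity appears in [7], and our expansion (14) is a finite-difference form of the derivative formulas in [1,3]. Resampling one coordinate in place of Gaussian integration by parts comes from Stein's method (see e.g. [5]). Our last use of Cauchy–Schwarz resembles the covariance comparison made when applying Gordon's inequality. What we believe to be new is the comparison vector (11) together with the identity in Proposition 3.5.

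## 2 Results

### 2.1 Preliminaries and assumptions

Let $\rho$ be convex and twice continuously differentiable, let $\psi=\rho'$ and let $c\ge0$. Then $\operatorname{prox}(c\rho)(x)$ is the unique solution $\pi$ of $\pi+c\psi(\pi)=x$. It is continuous in $(c,x)$, and its derivative in $x$ is $1/(1+c\psi'(\pi))$.

We work under the following conditions, in which the constants do not depend on $n$.

- **A1** $p/n\to\kappa\in(0,\infty)$, and $\tau>0$ is fixed.
- **A2** $\|\beta_0\|\to B<\infty$, and $\|\beta_0\|_\infty=O(n^{-\mathsf e})$ for some $\mathsf e\in(0,1/2]$.
- **A3** Each $\rho_i$ is convex and twice differentiable. With $\psi_i=\rho_i'$, we have $|\psi_i|\le K$ and $\psi_i'\le K$, and $\psi_i'$ is $K$-Lipschitz.
- **A4** $X_i=\lambda_i\mathcal X_i$. The $n\times p$ matrix $\mathcal X$ with rows $\mathcal X_i^\top$ has independent entries of mean 0 and variance 1. For each $k$, their $k$th absolute moments are uniformly bounded.
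- **A5** The pairs $(\epsilon_i,\lambda_i)$ are independent of each other and of $\mathcal X$. Also $\mathbf E\lambda_i^2=1$ and $\mathbf E\lambda_i^4\le C$, and each moment of $\max_i|\lambda_i|$ grows at most like a power of $\log n$.
- **A6** The *type* of observation $i$, meaning $\rho_i$ together with the law of $(\epsilon_i,\lambda_i)$, belongs to a fixed finite list. The frequency of each type converges.

**Example** One may take a smoothed Huber loss, i.i.d. Cauchy errors, random signs as entries of $\mathcal X$, bounded i.i.d. $\lambda_i$ with $\mathbf E\lambda_i^2=1$, and $\beta_0=p^{-1/2}(1,\dots,1)^\top$.

### 2.2 Results and proof strategy

#### 2.2.1 The limiting risk of $\widehat\beta$

For $r,c\ge0$, put $W_i=\epsilon_i+r\lambda_iN$, where $N\sim\mathcal N(0,1)$ is independent of $(\epsilon_i,\lambda_i)$. The system of [9] is

$$\begin{cases}\displaystyle\lim_{n\to\infty}\frac1n\sum_{i=1}^n\mathbf E\Big([\operatorname{prox}(c\lambda_i^2\rho_i)]'(W_i)\Big)=1-\kappa+\tau c,\\[3mm]
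\displaystyle\kappa\lim_{n\to\infty}\frac1n\sum_{i=1}^n\mathbf E\left(\frac{\big(W_i-\operatorname{prox}(c\lambda_i^2\rho_i)(W_i)\big)^2}{\lambda_i^2}\right)+\tau^2B^2c^2=\kappa^2r^2.\end{cases}\tag{2}$$

The ratio equals $c^2\lambda_i^2\psi_i^2(\operatorname{prox}(c\lambda_i^2\rho_i)(W_i))$, and is read as $0$ when $\lambda_i=0$.

**Theorem 2.1** *Under A1–A6, System (2) has a solution $(r,c)\in[0,\infty)^2$. For any such solution,*

$$\|\widehat\beta-\beta_0\|\to r\quad\text{in }L_k\text{ for every finite }k.$$

*In particular $r$ is unique, the convergence holds in probability, and $\operatorname{var}(\|\widehat\beta-\beta_0\|^2)\to0$.*

This contains Theorem 2.1 of [9]. The same method yields the additional information on $c$ given in Theorem 2.6 of that paper. Let

$$c_\tau=\frac1n\operatorname{trace}\Big[\Big(\frac1n\sum_{i=1}^n\psi_i'(Y_i-X_i^\top\widehat\beta)X_iX_i^\top+\tau\,\mathrm{Id}\Big)^{-1}\Big].$$

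**Proposition 2.2** *Assume A1–A6 and let $(r,c)$ solve (2). Suppose that $\operatorname{sign}\psi_i(x)=\operatorname{sign}x$. Suppose also that, given $\lambda_i$, the variable $W_i$ has a density that is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$. Then $c_\tau\to c$ in $L_2$. For this $r$, the first equation of (2) has no other non-negative root.*

#### 2.2.2 Organization of the proof

*First step* (Appendix 2). We collect the scores $\lambda_i\psi_i(Y_i-X_i^\top\widehat\beta)$ and the coordinates of $\sqrt n(\widehat\beta-\beta_0)$ in one vector $m\in\mathbb R^{n+p}$. The optimality conditions become $m=F(h)$ and $h=Jm$. Here $F$ acts coordinatewise by non-decreasing functions and $J$ is skew-symmetric. All the stability bounds we need follow from these two properties.

*Second step* (Appendix 3). Given a solution of (2), we define $h^*$ and $m^*=F(h^*)$ by inserting normalized leave-one-out quantities in place of the Gaussian variables of the limiting model. Because of the normalization these quantities are nearly standard normal, whatever the unknown risk may be. The norms of the two blocks of $m^*$ therefore have known limits.

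*Third step* (Appendices 4 and 5). By monotonicity, $(m-m^*)^\top(h-h^*)$ controls the distance from $m$ to $m^*$. We compute its mean by one integration by parts. Up to small errors, each of the two blocks contributes a term of the form

$$(\text{non-negative weight})\times\big(\langle m,m^*\rangle-\|m\|\,\|m^*\|\big)\le0 .$$

Hence $m$ is close to $m^*$, which proves the theorem.

Appendix 6 proves Proposition 2.2 and is not needed for Theorem 2.1.

### 2.3 Discussion of assumptions and results

#### 2.3.1 Relation to the original assumptions

The hypotheses of [9], in either the form of its Sect. 2.1 or that of its Appendix 1, imply A1–A6, with one point of interpretation. That paper lists only boundedness of $\|\beta_0\|$, but this norm enters its limiting system as a constant. We have made the implicit limit $B$ explicit. If $\|\beta_0\|$ is merely bounded, our proof applies along every subsequence on which it converges.

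Several conditions of [9] are absent from Theorem 2.1. The errors need not have a density, nor be symmetric or unimodal, nor be independent of the $\lambda_i$. There is no sign condition on $\psi_i$ and no concentration hypothesis on $\mathcal X$. The requirement $\mathsf e>1/4$ is relaxed to $\mathsf e>0$.

#### 2.3.2 Why is the argument shorter?

Deleted observations and deleted predictors are handled by one lemma, which only bounds the size of their effect. The limit of $c_\tau$ plays no role, so we need neither concentration of quadratic forms nor rank-one resolvent identities. The vanishing of the variance and the uniqueness of $r$ are consequences of the theorem and need no separate proof.

In contrast with [7,14,19,21], there is no state evolution, Gaussian comparison theorem, scalar min-max problem, universality theorem or interpolation path. The only outside results are Brouwer's theorem and the three classical facts in Appendix 1, none of which concerns M-estimation.

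#### 2.3.3 What is not covered

We keep the smoothness assumptions of [9], whereas [14] allows non-smooth losses and fewer moments in its setting. We do not reprove the update formulas or the coordinatewise central limit theorems of [9], which are separate results.

## 3 Conclusion

El Karoui's description of the risk follows from the monotonicity of the optimality conditions, a central limit theorem for linear forms and one integration by parts. Ellipticity, heavy tails and unequal losses add little work, because they affect only the scalar functions that make up $F$.

## Appendix 1: Notations and technical elements

**Notations** Let $\mathsf O$ (observations) and $\mathsf P$ (predictors) be disjoint index sets of sizes $n$ and $p$. We call them the two *sides*. The letter $S$ stands for either side and $\bar S$ for the other. We use $i$ for elements of $\mathsf O$, $j$ for elements of $\mathsf P$, and $a,b$ for general indices. The coordinate vectors are $\mathbf 1_a$, and

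$$\langle u,v\rangle_S=\frac1n\sum_{a\in S}u_av_a,\qquad\|v\|_S^2=\langle v,v\rangle_S .$$

For deterministic $\alpha>0$, we write $U\prec\alpha$ or $U=O_\prec(\alpha)$ if $\|U\|_{L_k}=O(n^\delta\alpha)$ for all finite $k$ and all $\delta>0$, uniformly in any indices present. This is a moment version of stochastic domination [11]. Such bounds can be multiplied, by Hölder's inequality, and summed, by Minkowski's.

A parameter $\eta\in(0,1)$ is introduced in Appendix 3 and held fixed while $n\to\infty$. The symbols $\prec$ and $o(1)$ may hide a dependence on $\eta$. Constants called $C$ depend on neither $n$ nor $\eta$.

**Three classical facts**

**T1** (Marcinkiewicz–Zygmund inequality.) For independent centered $\xi_l$ and $k\ge2$, we have $\|\sum_l\xi_l\|_{L_k}^2\le C_k\sum_l\|\xi_l\|_{L_k}^2$.

**T2** (Central limit theorem in mean; see [12].) If the $\xi_l$ are independent and centered with total variance 1, then $\sum_l\xi_l$ can be coupled with $N\sim\mathcal N(0,1)$ so that $\mathbf E|\sum_l\xi_l-N|\le C\sum_l\mathbf E|\xi_l|^3$. The quantile coupling achieves this.

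**T3** Under A1 and A4, the operator norm of $A=\mathcal X/\sqrt n$ is bounded in every $L_k$.

For uniformly sub-Gaussian entries, as in Sect. 2.1 of [9], T3 is the usual net bound [20, Theorem 4.4.5]. In general, Latała's inequality [16] gives

$$\mathbf E\|\mathcal X\|_{op}\le C\Big(\sqrt n+\sqrt p+\big(\textstyle\sum_{i,j}\mathbf E\mathcal X_{ij}^4\big)^{1/4}\Big)=O(\sqrt n).$$

The Hoffmann-Jørgensen inequality [17, Theorem 6.20] then bounds the $L_k$ norm of $\|\mathcal X\|_{op}$ by $C_k(\mathbf E\|\mathcal X\|_{op}+\|\max_{i,j}|\mathcal X_{ij}|\|_{L_k})$. This is $O(\sqrt n)$ for $k\ge4$.

## Appendix 2: Preliminaries

### The optimality conditions

Define

$$J=\begin{pmatrix}0&-A\\A^\top&0\end{pmatrix},\qquad F_i(t)=\lambda_i\psi_i(\epsilon_i+\lambda_it),\qquad F_j(t)=\frac t\tau-\sqrt n\,\beta_0(j),$$

and let $F$ act coordinatewise on $\mathbb R^{\mathsf O\cup\mathsf P}$. Consider the equation

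$$m=F(Jm).\tag{3}$$

Write $m_j=\sqrt n(\beta(j)-\beta_0(j))$. The $\mathsf O$-coordinates of (3) say that $m_i=\lambda_i\psi_i(Y_i-X_i^\top\beta)$. The $\mathsf P$-coordinates then say that $\tau\beta=\frac1n\sum_iX_i\psi_i(Y_i-X_i^\top\beta)$, which is the gradient equation of the strongly convex problem (1). So (3) has exactly one solution, whatever the matrix $A$, and

$$\|m\|_{\mathsf P}=\|\widehat\beta-\beta_0\|.$$

Put $\ell_i=K\lambda_i^2$ and $\ell_j=1/\tau$. Since $0\le F_a'\le\ell_a$,

$$\big(F_a(t)-F_a(u)\big)^2\le\ell_a\big(F_a(t)-F_a(u)\big)(t-u).\tag{4}$$

The variable $L=1/\tau+K(1+\max_i|\lambda_i|)^3\prec1$ bounds every $\ell_a$ and the Lipschitz constant of every $F_a'$. The average $\frac1n\sum_i\lambda_i^2$ is $O_\prec(1)$, and by Chebyshev's inequality it exceeds 2 with probability $O(1/n)$. By Cauchy–Schwarz it is therefore bounded in every $L_k$, and so is $\Lambda=\frac1n\sum_a\ell_a$.

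Finally, let $w_i=1$ and $w_j=1+\sqrt n|\beta_0(j)|$. Then

$$F_a(0)\prec w_a,\qquad\sum_aw_a^2=O(n),\qquad\max_aw_a=O(n^{1/2-\mathsf e}),\qquad\sum_aw_a^3=O(n^{3/2-\mathsf e}).\tag{5}$$

### Deterministic bounds

**Lemma 3.1** *Let $J$ and $\tilde J=J+\Delta$ be any skew-symmetric matrices, and suppose that $m=F(Jm)$ and $\tilde m=F(\tilde J\tilde m)$. Let $D$ be diagonal with entries $D_a=F_a'((Jm)_a)$. Then:*

*(a) $\|\tilde m-m\|\le L\|\Delta m\|$.*

*(b) The matrix $M=(\mathrm{Id}-DJ)^{-1}D$ exists, $\|M\|_{op}\le L$, and $0\le M_{aa}\le\ell_a$.*

*(c) $\|\tilde m-m-M\Delta\tilde m\|\le L(1+L\|J\|_{op})\,\|\tilde J\tilde m-Jm\|^2$.*

*Proof* (a) By (4) and the skew-symmetry of $\tilde J$,

$$\|\tilde m-m\|^2\le L(\tilde m-m)^\top(\tilde J\tilde m-Jm)=L(\tilde m-m)^\top\Delta m .$$

(b) Suppose that $v=Du$ with $u=Jv+y$. Then

$$v^\top y=v^\top u=\sum_bD_bu_b^2\ge\|v\|^2/L .$$

The case $y=0$ shows that $\mathrm{Id}-DJ$ is invertible. For general $y$ we have $v=My$, so $\|M\|_{op}\le L$. For $y=\mathbf 1_a$ we get $M_{aa}=v_a\ge D_au_a^2\ge0$. Multiplying by $D_a$ gives $D_aM_{aa}\ge M_{aa}^2$, so $M_{aa}\le D_a\le\ell_a$.

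(c) Taylor's formula gives $\tilde m-m=D\big(J(\tilde m-m)+\Delta\tilde m\big)+\zeta$ with $\|\zeta\|\le L\|\tilde J\tilde m-Jm\|^2$. Solve for $\tilde m-m$, using $(\mathrm{Id}-DJ)^{-1}=\mathrm{Id}+MJ$. □

### On System (2)

Draw a type according to the limiting frequencies in A6, and let $(\rho,\epsilon,\lambda)$ be of that type. With $\Pi=\operatorname{prox}(c\lambda^2\rho)(\epsilon+r\lambda N)$, define $s,\nu\in[0,K]$ by

$$s^2=\mathbf E\big(\lambda^2\psi^2(\Pi)\big),\qquad\nu=\mathbf E\left(\frac{\lambda^2\psi'(\Pi)}{1+c\lambda^2\psi'(\Pi)}\right).$$

The left-hand sides of (2) are $1-c\nu$ and $c^2(\kappa s^2+\tau^2B^2)$. Hence (2) is equivalent to

$$r=\frac{\sqrt{\kappa s^2+\tau^2B^2}}{\tau+\nu},\qquad c=\frac\kappa{\tau+\nu}.\tag{6}$$

The right-hand sides are non-negative and bounded on $[0,\infty)^2$, and continuous by dominated convergence. Brouwer's theorem, applied on a large square, gives a solution.

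From now on we fix any solution and write

$$q_{\mathsf O}=s,\qquad q_{\mathsf P}=r,\qquad\chi_{\mathsf O}=\nu,\qquad\chi_{\mathsf P}=c .$$

Define the scalar functions

$$T_i(z)=\lambda_i\psi_i\big(\operatorname{prox}(c\lambda_i^2\rho_i)(\epsilon_i+r\lambda_iz)\big),\qquad T_j(z)=\frac{sz-\tau\sqrt n\,\beta_0(j)}{\tau+\nu}.\tag{7}$$

Substitution shows that, on both sides,

$$T_a(z)=F_a\big(q_{\bar S}z-\chi_{\bar S}T_a(z)\big),\qquad a\in S.\tag{8}$$

The argument $u$ of $F_a$ in (8) solves $u+\chi_{\bar S}F_a(u)=q_{\bar S}z$. It is therefore $q_{\bar S}$-Lipschitz in $z$, and $T_a'=q_{\bar S}F_a'(u)/(1+\chi_{\bar S}F_a'(u))$. Together with (7), this gives

$$T_a(0)\prec w_a,\qquad0\le T_a'\le C\ell_a,\qquad T_a'\text{ is }CL\text{-Lipschitz}.\tag{9}$$

## Appendix 3: The comparison vector $m^*$

### Leaving out an index

For a set $Q$ of indices, let $J^Q$ be $J$ with the rows and columns in $Q$ set to zero, and let $m^Q$ solve $m^Q=F(J^Qm^Q)$. This vector is independent of the rows of $J$ indexed by $Q$. When $Q=\{a\}$ we use the superscript $(a)$.

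**Lemma 3.2** *Uniformly in $Q$ and $a$, the variable $\|m^Q\|/\sqrt n$ is bounded in every $L_k$, and*

$$\|m^Q-m^{Q\cup\{a\}}\|\prec w_a,\qquad m_a^Q\prec w_a .$$

*Proof* The equation for $m^Q$ gives $|m_i^Q|\le K|\lambda_i|$ and $\|m^Q\|_{\mathsf P}\le\|A\|_{op}\|m^Q\|_{\mathsf O}/\tau+\|\beta_0\|$. With T3, this proves the first claim.

Let $v=m^{Q\cup\{a\}}$, so that $v_a=F_a(0)\prec w_a$. Lemma 3.1(a) gives

$$\|m^Q-v\|\le L\big(|(J^Qv)_a|+\|A\|_{op}|v_a|\big).$$

Since $v$ is independent of row $a$, T1 applied conditionally on $v$ gives $(J^Qv)_a\prec1$. This proves the second claim. The third follows from $|m_a^Q|\le|v_a|+\|m^Q-v\|$. □

### Definition of $m^*$

Fix $\eta\in(0,1)$, and let $(g_a)$ be independent $\mathcal N(0,1)$ variables, independent of the data. Their only role is to let us avoid dividing by a small norm. Put

$$d_S^Q=\big(\|m^Q\|_S^2+\eta^2\big)^{1/2},\qquad\theta_a^Q=m_a^Q/d_S^Q\quad(a\in S),\qquad\theta=\theta^\emptyset .$$

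For $a\in S\cap Q$, define

$$Z_a^Q=\sum_{b\in\bar S}J_{ab}\theta_b^Q+\frac{\eta\,g_a}{d_{\bar S}^Q},\qquad Z_a=Z_a^{(a)}.\tag{10}$$

The comparison vectors are

$$\boxed{\,m_a^*=T_a(Z_a),\qquad h_a^*=q_{\bar S}Z_a-\chi_{\bar S}m_a^*\qquad(a\in S).\,}\tag{11}$$

By (8), $m^*=F(h^*)$.

The variable $Z_a^Q$ is the inner product of two independent vectors. The first, $((\sqrt nJ_{ab})_{b\in\bar S},g_a)$, has independent standardized entries. The second is the unit vector in the direction of $((m_b^Q/\sqrt n)_{b\in\bar S},\eta)$. The map $x\mapsto x/\|x\|$ is $\eta^{-1}$-Lipschitz on $\{\|x\|\ge\eta\}$. So Lemma 3.2, T1 and (9) give $\mathbf EZ_a^2=1$ and

$$Z_a\prec1,\qquad m_a^*\prec w_a,\qquad\|\theta^{(a)}-\theta\|\prec w_a,\qquad Z_a^{\{a,a'\}}-Z_a\prec\frac{w_{a'}}{\sqrt n}=O(n^{-\mathsf e}).\tag{12}$$

### A law of large numbers

**Lemma 3.3** *For each side $S$, the following limits hold in $L_2$:*

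$$\|m^*\|_S^2\to q_S^2,\qquad\langle Z,m^*\rangle_S\to\chi_Sq_{\bar S},\qquad\frac1n\sum_{a\in S}T_a'(Z_a)\to\chi_Sq_{\bar S}.$$

*Proof* The three quantities have the form $\frac1n\sum_{a\in S}f_a(Z_a)$, where $f_a(z)$ is $T_a(z)^2$, $zT_a(z)$ or $T_a'(z)$. Let $\mu_a$ be the integral of $f_a$ against the standard normal law. By Gaussian integration by parts, the last two choices give the same $\mu_a$.

• **The averages of the $\mu_a$.** On $\mathsf P$, (7) and (6) show that $\frac1n\sum_j\mu_j$ tends to

$$\frac{\kappa s^2+\tau^2B^2}{(\tau+\nu)^2}=r^2\qquad\text{or}\qquad\frac{\kappa s}{\tau+\nu}=cs .$$

On $\mathsf O$, the $\mu_i$ are independent and $|\mu_i|\le C\lambda_i^2$, so their average has variance $O(1/n)$. By A6 its mean tends to $s^2$ or $\nu r$. These are the stated limits.

• **The fluctuations.** Let $\bar f_a=f_a-\mu_a$. By (9), there is $U_a\prec w_a$ such that for all $z,z'$,

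$$|\bar f_a(z)-\bar f_a(z')|\le U_a(1+|z|+|z'|)|z-z'|,\qquad|\bar f_a(z)|\le CU_a(1+z^2).\tag{13}$$

The second bound follows from the first by integrating over $z'$. In particular $n^{-2}\sum_a\mathbf E\bar f_a(Z_a)^2\to0$.

Now take $a\ne a'$ in $S$ and $Q=\{a,a'\}$. Let $\mathcal F$ be generated by $J^Q$ and all the pairs $(\epsilon_i,\lambda_i)$. Since $a$ and $a'$ lie on the same side, their rows of $J$ involve disjoint sets of entries of $\mathcal X$. Given $\mathcal F$, the variables $Z_a^Q$ and $Z_{a'}^Q$ are therefore independent, and each is a sum of independent centered terms with total variance 1. Split the Gaussian term of (10) into $n$ i.i.d. pieces. By Lemma 3.2 and (5), the conditional third absolute moments then sum to at most

$$Cn^{-3/2}\sum_b|\theta_b^Q|^3+Cn^{-1/2}\prec n^{-\mathsf e}.$$

Apply T2 conditionally to each of the two sums, with independent auxiliary randomization, and then use (12). We obtain standard normal variables $N,N'$ such that $N$, $N'$ and $\mathcal F$ are independent and

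$$V=|Z_a-N|+|Z_{a'}-N'|\quad\text{satisfies}\quad\mathbf EV\prec n^{-\mathsf e}.$$

Since $V\prec1$, we have $\mathbf EV^2\le(\mathbf EV\cdot\mathbf EV^3)^{1/2}\prec n^{-\mathsf e/2}$. The functions $\bar f_a,\bar f_{a'}$ are $\mathcal F$-measurable, so $\mathbf E(\bar f_a(N)\bar f_{a'}(N'))=0$. Hence (13) and Cauchy–Schwarz give

$$\mathbf E\big(\bar f_a(Z_a)\bar f_{a'}(Z_{a'})\big)\prec w_aw_{a'}n^{-\mathsf e/4}.$$

As $\sum_aw_a=O(n)$, it follows that $\frac1n\sum_{a\in S}\bar f_a(Z_a)\to0$ in $L_2$. □

## Appendix 4: Resampling one entry

Fix a side $S$, and let $a\in S$ and $b\in\bar S$. Replace $J_{ab}$ by an independent copy $\tilde J_{ab}$, and $J_{ba}$ by $-\tilde J_{ab}$. A tilde marks the value of any quantity after this replacement. Write

$$t=\tilde J_{ab}-J_{ab}\prec n^{-1/2},\qquad w_{ab}=\max(w_a,w_b).$$

In Lemma 3.1 we now have $\Delta m=t(m_b\mathbf 1_a-m_a\mathbf 1_b)$. Part (a), Lemma 3.2 and T3 show that $\|\tilde m-m\|$ and $\|\tilde J\tilde m-Jm\|$ are $O_\prec(w_{ab}/\sqrt n)$. In particular $\|\Delta(\tilde m-m)\|\prec w_{ab}/n$, and part (c) yields

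$$\tilde m_a=m_a+t\,(M_{aa}m_b-M_{ab}m_a)+O_\prec(w_{ab}^2/n).\tag{14}$$

**Lemma 3.4** *Let $y_{ab}\prec w_b$ and $\dot y_{ab}\prec w_{ab}$ be functions of the data and of $g$. Suppose that $\tilde y_{ab}=y_{ab}+t\,\dot y_{ab}+O_\prec(w_{ab}^2/n)$. Then, with sums over $a\in S$ and $b\in\bar S$,*

$$\frac1n\sum_{a,b}\mathbf E(J_{ab}m_ay_{ab})=\frac1{n^2}\sum_{a,b}\mathbf E\big(M_{aa}m_by_{ab}+m_a\dot y_{ab}\big)+o(1).$$

*Proof* Multiplying the two expansions gives

$$\tilde m_a\tilde y_{ab}=m_ay_{ab}+t\big[(M_{aa}m_b-M_{ab}m_a)y_{ab}+m_a\dot y_{ab}\big]+O_\prec(w_{ab}^3/n).$$

Multiply by $\tilde J_{ab}$ and take expectations. The left side becomes $\mathbf E(J_{ab}m_ay_{ab})$, because resampling preserves the joint law. Given the data and $g$, the variable $\tilde J_{ab}$ has mean $0$ and $\tilde J_{ab}t$ has mean $1/n$. So the right side becomes $1/n$ times the expectation of the bracket, plus $O_\prec(w_{ab}^3n^{-3/2})$.

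Sum over $a,b$ and divide by $n$. By (5), the remainders contribute $O_\prec(n^{-\mathsf e})$. The terms containing $M_{ab}$ contribute $O_\prec(n^{-1/2})$, since

$$\Big|m_a\sum_bM_{ab}y_{ab}\Big|\le L|m_a|\Big(\sum_by_{ab}^2\Big)^{1/2}\prec w_a\sqrt n .\qquad\square$$

## Appendix 5: Last steps of the proof

Let $h=Jm$, and define

$$\mathcal E=\frac1n(m-m^*)^\top(h-h^*),\qquad\Gamma_S=\langle m,m^*-q_S\theta\rangle_S,\qquad\widehat\chi_S=\frac1n\sum_{a\in S}M_{aa}.$$

By Lemma 3.1(b), $0\le\widehat\chi_S\le\Lambda$. Since $m=F(h)$ and $m^*=F(h^*)$, every coordinate contributes a non-negative term to $\mathcal E$. Keeping only those in $\mathsf P$, we get

$$\tau\|m-m^*\|_{\mathsf P}^2\le\mathcal E.\tag{15}$$

**Proposition 3.5** *We have*

$$\boxed{\ \mathbf E\,\mathcal E=\sum_S\mathbf E\big[(\widehat\chi_{\bar S}+\chi_{\bar S})\,\Gamma_S\big]+o(1).\ }$$

*Proof* Skew-symmetry gives $m^\top h=0$ and $-(m^*)^\top h=m^\top Jm^*$. Hence

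$$\mathcal E=\sum_S\langle m,Jm^*-h^*\rangle_S+\sum_S\langle m^*,h^*\rangle_S .$$

By (11) and Lemma 3.3, the second sum converges in $L_2$ to $\sum_S(\chi_Sq_{\bar S}^2-\chi_{\bar S}q_S^2)=0$.

For the first sum, fix $S$. For $a\in S$, (10) and (11) give

$$(Jm^*-h^*)_a=\sum_{b\in\bar S}J_{ab}y_{ab}+\chi_{\bar S}m_a^*-\frac{q_{\bar S}\,\eta\,g_a}{d_{\bar S}^{(a)}},\qquad y_{ab}=m_b^*-q_{\bar S}\theta_b^{(a)}\prec w_b .$$

The last term, multiplied by $m_a$, has mean zero because $g_a$ is independent of the data.

Resampling $J_{ab}$ changes neither $m^{(a)}$ nor $m^{(b)}$. So $\theta_b^{(a)}$ is unchanged, and $\tilde Z_b=Z_b-t\,\theta_a^{(b)}$ exactly. By (9), Lemma 3.4 applies with $\dot y_{ab}=-T_b'(Z_b)\theta_a^{(b)}$.

On the right-hand side of that lemma, replace $\theta^{(a)}$ and $\theta^{(b)}$ by $\theta$. By Cauchy–Schwarz and (12), the expression inside the expectation changes by at most

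$$\frac{CL}{n^2}\,\|m\|\sum_{a\in\mathsf O\cup\mathsf P}\|\theta^{(a)}-\theta\|\prec n^{-1/2}.$$

The double sums now factor, and we obtain

$$\mathbf E\langle m,Jm^*-h^*\rangle_S=\mathbf E\Big[\widehat\chi_S\Gamma_{\bar S}-\langle m,\theta\rangle_S\,\frac1n\sum_{b\in\bar S}T_b'(Z_b)+\chi_{\bar S}\langle m,m^*\rangle_S\Big]+o(1).$$

By Lemma 3.3, $\frac1n\sum_{b\in\bar S}T_b'(Z_b)\to\chi_{\bar S}q_S$ in $L_2$. Also $0\le\langle m,\theta\rangle_S\le\|m\|_S$, which is bounded in $L_2$. The right-hand side is therefore $\mathbf E[\widehat\chi_S\Gamma_{\bar S}+\chi_{\bar S}\Gamma_S]+o(1)$. Summing over $S$ completes the proof. □

### Proof of Theorem 2.1

A solution of (2) was found in Appendix 2, and $(r,c)$ has since been an arbitrary solution. With $d=d_S^\emptyset$, we have

$$\langle m,\theta\rangle_S=d-\eta^2/d\ge\|m\|_S-\eta.\tag{16}$$

The Cauchy–Schwarz inequality then gives

$$\Gamma_S\le\|m\|_S\big(\|m^*\|_S-q_S\big)+q_S\eta .$$

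By Lemma 3.3, $\|m^*\|_S\to q_S$ in $L_2$. The weights $\widehat\chi_{\bar S}+\chi_{\bar S}$ are non-negative. Both they and $\|m\|_S$ are bounded in every $L_k$ and do not depend on $\eta$. So Proposition 3.5 yields

$$\limsup_{n\to\infty}\mathbf E\,\mathcal E\le C\eta.\tag{17}$$

Recall that $\|m\|_{\mathsf P}=\|\widehat\beta-\beta_0\|$ and that $\|m^*\|_{\mathsf P}\to r$ in $L_2$. From (15), (17) and the triangle inequality,

$$\limsup_{n\to\infty}\mathbf E\big(\|\widehat\beta-\beta_0\|-r\big)^2\le C\eta .$$

The left side does not involve $\eta$, so it is zero. By Lemma 3.2, $\|\widehat\beta-\beta_0\|$ is bounded in every $L_k$, so the convergence extends to every $L_k$. Finally,

$$\operatorname{var}\big(\|\widehat\beta-\beta_0\|^2\big)\le\mathbf E\big(\|\widehat\beta-\beta_0\|^2-r^2\big)^2\to0 .\qquad\square$$

## Appendix 6: On $c_\tau$ and the first equation

*Proof of Proposition 2.2*

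• **Convergence of $c_\tau$.** The variable $W=\epsilon+r\lambda N$ is almost surely non-zero. By the sign condition, so are $\Pi$ and $\psi(\Pi)$. Hence $s>0$.

Let $D_{\mathsf O}$ be the $\mathsf O$-block of $D$, and let $H=A^\top D_{\mathsf O}A+\tau\,\mathrm{Id}$. Eliminating the $\mathsf O$-coordinates from $v=D(Jv+y)$ shows that the $\mathsf P\times\mathsf P$ block of $M$ is $H^{-1}$. Thus $c_\tau=\widehat\chi_{\mathsf P}\in[0,p/(n\tau)]$.

When one entry is resampled, the Frobenius norm of $\tilde D-D$ is at most $L\|\tilde J\tilde m-Jm\|\prec w_{ab}/\sqrt n$. Therefore

$$|\tilde c_\tau-c_\tau|\le\frac{\sqrt p}{n\tau^2}\|\tilde H-H\|_F\prec\frac{w_{ab}}n .$$

So Lemma 3.4 applies with $S=\mathsf P$, $y_{ab}=(c_\tau-c)\theta_b^{(a)}$ and $\dot y_{ab}=0$. As in Proposition 3.5, the term in $g_a$ has mean zero and $\theta^{(a)}$ may be replaced by $\theta$ on the right. This gives

$$\mathbf E\big[(c_\tau-c)\langle m,Z\rangle_{\mathsf P}\big]=\mathbf E\big[(c_\tau-c)\,c_\tau\langle m,\theta\rangle_{\mathsf O}\big]+o(1).\tag{18}$$

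For the left side, (15), (17), Lemma 3.3 and $\mathbf EZ_a^2=1$ give

$$\limsup\mathbf E|\langle m,Z\rangle_{\mathsf P}-cs|\le C\eta^{1/2}.$$

For the right side, (4) and the bound $|m_i-m_i^*|\le2K|\lambda_i|$ give

$$(m_i-m_i^*)^2\le C\lambda_i^2\big[(m_i-m_i^*)(h_i-h_i^*)\big]^{1/2}.$$

Since $\mathbf E\lambda_i^4\le C$, it follows that $\mathbf E\|m-m^*\|_{\mathsf O}^2\le C(\mathbf E\,\mathcal E)^{1/2}$. With (16), (17) and Lemma 3.3, we get

$$\limsup\mathbf E|\langle m,\theta\rangle_{\mathsf O}-s|\le C\eta^{1/4}.$$

Substituting both estimates in (18) yields $s\limsup\mathbf E(c_\tau-c)^2\le C\eta^{1/4}$. Now let $\eta\to0$.

• **Uniqueness of the root.** Condition on the type and on $\lambda$, and write $\pi_x=\operatorname{prox}(x\lambda^2\rho)$. For $y>0$, the set where the conditional density of $W$ exceeds $y$ is, up to a null set, a bounded interval $(u_y,v_y)$ with $u_y\le0\le v_y$. The conditional mean of $\pi_x'(W)$ is therefore

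$$\int_0^\infty\big(\pi_x(v_y)-\pi_x(u_y)\big)\,dy .$$

By the sign condition, $\pi_x(t)$ has the sign of $t$, and $|\pi_x(t)|$ is non-increasing in $x$. So $\mathbf E\,\pi_x'(W)$ is non-increasing in $x$, while $1-\kappa+\tau x$ is strictly increasing. The two agree only at $x=c$. □

## References

1. Bellec, P.C.: Out-of-sample error estimation for M-estimators with convex penalty. Inf. Inference **12**, 2782–2817 (2023)
2. Bellec, P.C.: Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. Part I, arXiv:2501.02624 (2025); Part II: General convex penalties, arXiv:2611.21877 (2026)
3. Bellec, P.C., Shen, Y.: Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. In: Conference on Learning Theory, PMLR **178**, 1912–1947 (2022)
4. Briceño-Arias, L.M., Combettes, P.L.: A monotone + skew splitting model for composite monotone inclusions in duality. SIAM J. Optim. **21**, 1230–1250 (2011)
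5. Chatterjee, S.: A new method of normal approximation. Ann. Probab. **36**, 1584–1610 (2008)
6. Dharmadhikari, S., Joag-Dev, K.: Unimodality, Convexity, and Applications. Academic Press, Boston (1988). (By Theorem 1.6 there, a convolution of symmetric unimodal laws is unimodal, so the errors in Sect. 2.1 of [9] meet the density condition of Proposition 2.2.)
7. Donoho, D., Montanari, A.: High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probab. Theory Relat. Fields **166**, 935–969 (2016)
8. El Karoui, N.: Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445 (2013)
9. El Karoui, N.: On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Relat. Fields **170**, 95–175 (2018)
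10. El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B.: On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. **110**, 14557–14562 (2013)
11. Erdős, L., Knowles, A., Yau, H.-T.: Averaging fluctuations in resolvents of random band matrices. Ann. Henri Poincaré **14**, 1837–1926 (2013)
12. Goldstein, L.: Bounds on the constant in the mean central limit theorem. Ann. Probab. **38**, 1672–1689 (2010)
13. Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel J. Math. **50**, 265–289 (1985)
14. Han, Q., Shen, Y.: Universality of regularized regression estimators in high dimensions. Ann. Stat. **51**, 1799–1823 (2023)
15. Huber, P.J.: Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Stat. **1**, 799–821 (1973)
16. Latała, R.: Some estimates of norms of random matrices. Proc. Am. Math. Soc. **133**, 1273–1282 (2005)
17. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
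18. Talagrand, M.: Spin Glasses: A Challenge for Mathematicians. Springer, Berlin (2003)
19. Thrampoulidis, C., Abbasi, E., Hassibi, B.: Precise error analysis of regularized M-estimators in high dimensions. IEEE Trans. Inf. Theory **64**, 5592–5628 (2018)
20. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
21. Zhang, T., Louart, C., Tiomoko, M., Liao, Z.: An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754 (2026)
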